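# Randomized pruning gives sparse, predictive panels with reliable within-panel signs under arbitrary correlation

Claude

*Autonomous unpublished manuscript*

**A biomarker panel should be small, predict well and contain few false discoveries. If false discoveries are defined by the regression on all measured features, these goals are incompatible in general. Here we show that they are compatible for every design when each feature is judged by the sign of its coefficient in the panel finally reported. Given only a bound $R$ on its mean squared error, any linear predictor can be pruned by a randomized polynomial-time rule to have an expected fraction of false signs at most $q$ and error $O(R/q)$. For Gaussian noise of known variance $\sigma^2$, the minimax risk for $k$-sparse signals is unchanged to first order whenever it is much larger than $k\sigma^2/q$. In that model, all signs can also be made correct with probability $1-\alpha$, at a cost of $k\sigma^2$ times logarithmic factors in $k$, $1/\alpha$ and the variance inflation factors. A further version, for which we do not claim polynomial time, covers sub-Gaussian random designs with unknown covariance and no linear model, using on the order of $k\log^2(2k)/q$ held-out samples at a fixed confidence level.**

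Omic studies measure thousands of correlated features on few patients, and a clinical assay can retain only a handful. Hédou et al. [1] identified three requirements for such a panel: sparsity, predictivity and reliability. Their method, Stabl, combines stability selection [2] with artificial features [3] and performs well on all three in experiments. Its theory covers reliability alone and assumes that uninformative and artificial features are exchangeable. This leaves open whether any method can guarantee all three when features are arbitrarily correlated.

The joint guarantees that we know of require special designs. False discovery rate (FDR) thresholding and SLOPE combine error control with minimax estimation for orthogonal designs, and SLOPE remains minimax for independent Gaussian features [4–6]. Under strong correlation, stability selection can discard all proxies of an important signal [7], and fixed-design knockoffs can lose their power [8].

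Post-selection inference takes as its targets the coefficients within the selected model [9]. Sample splitting, conditional inference and screened knockoffs test such coefficients in a preliminary panel [10–12]. However, removing the features that fail changes the remaining coefficients, so the tests no longer describe the panel that is reported. Testing again starts a cycle that can last as many rounds as there are features.

Simultaneous inference covers all these rounds, but its worst-case critical value for $k$ of $p$ features is of order $\sqrt{k\log(p/k)}$ [9,13]. Backward elimination at that threshold guarantees only a prediction loss of order $\sigma^2k^2\log(p/k)$, which is $k$ times the optimal rate. General tools for adaptive analysis [14,15] also lose a power of the number of rounds.

Here we show that this polynomial loss is unnecessary. We introduce randomized forms of backward elimination that can follow any selector, including Stabl, and whose guarantees apply to the final panel.

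## Results

### Reliability must be defined within the reported panel

Suppose that two features are nearly identical and only one enters the true model. A procedure that controls the usual FDR at a level below $1/2$ must often report neither, and its prediction risk is then unbounded over designs (Proposition 1a).

We therefore judge a feature by its coefficient in the best predictor built from the reported panel. A reported sign is false if that coefficient is zero or has the opposite sign. The false sign proportion (FSP) is the fraction of false signs, and its expectation is the false sign rate (FSR). A feature with a correct sign cannot be removed without worsening the best prediction available from the panel.

### Prediction error controls false signs

Our main result is an inequality that involves no statistical model (Theorem 1). Take any fitted vector $m$ and any budget $\kappa>0$. One can draw a random subset $M$ of the features of $m$ such that, with $P_M$ denoting projection onto their span,

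$$\|m-P_Mm\|^2\le\kappa\quad\text{always},\qquad \mathbb E\,\mathrm{FSP}\le\frac{\|m-\mu\|^2}{\kappa}\quad\text{for every true mean }\mu .$$

Neither the number of features nor their correlations appear. The constant is sharp, and deterministic rules with the same guarantee can require a budget larger by a factor proportional to the panel size (Proposition 1b,c).

Every prediction bound thus becomes a reliability guarantee. For example, with a $k$-sparse signal and sub-Gaussian noise, best subset selection has risk $O(\sigma^2k\log(ep/k))$ for every design [16]. Pruning gives at most $k$ features, FSR at most $q$ and risk $O(\sigma^2k\log(ep/k)/q)$.

### Reliability is free to first order

For Gaussian noise of known variance, injecting noise into the outcome separates selection from pruning. Let $R_k$ be the minimax prediction risk of $k$-sparse estimators of $k$-sparse signals on a given design. Let $R_{k,q}$ be the same risk under the constraint $\mathrm{FSR}\le q$. For every design,

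$$\sqrt{R_k}\le\sqrt{R_{k,q}}\le\sqrt{R_k}+(1+q^{-1/2})\,\sigma\sqrt k$$

(Corollary 1). Under standard sparse eigenvalue conditions, $R_k$ is of order $\sigma^2k\log(p/k)$ [17]. When $p/k\to\infty$, the FSR can then tend to zero without changing even the leading constant of the risk.

### Extension to unknown covariance and other losses

With random features, the geometry of the population regression is itself unknown. Theorem 2 handles this for any convex risk that is sufficiently close to a known quadratic near the fitted vector.

For least squares with sub-Gaussian data and a fixed confidence level, $n\gtrsim k\log^2(2k)/q$ held-out samples suffice to prune a panel of size $k$. The resulting error exceeds the best error of the original panel by a factor $1+O(k/(nq))$ (Corollary 2). No linear model is assumed, and the bound depends on neither $p$ nor the conditioning of the covariance matrix.

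### Certifying every sign

For Gaussian noise of known variance, a second algorithm makes all signs correct with probability $1-\alpha$ (Theorem 3). It prunes an independently chosen panel at an expected cost of $O(\sigma^2N\log^2(30N/\alpha))$, where $N$ is at most the panel size plus the sum of the logarithms of its variance inflation factors. For an arbitrary design, these logarithms can be replaced by a logarithm of the panel size and the fitted coefficients (Proposition 2).

## Discussion

Sparsity, predictivity and within-panel reliability can be guaranteed together under arbitrary correlation. The reason is that the directions removed by backward elimination are orthonormal, however correlated the features are. The uncertainty that justifies one deletion therefore cannot be charged again for another.

Several ingredients come from earlier work. The targets are those of Berk et al. [9], and directional error rates in a screened model were studied by Barber and Candès [12]. The deletion rules resemble local false sign rates [18] and the projection of a fit onto submodels [19]. We also use matrix multiplicative weights [20], Gaussian splitting of the outcome [21,22], martingale corrections for adaptivity [23] and Tropp's trace inequality [24]. Lemma 2 is a Rademacher–Menshov argument, and Lemma 3 is a matrix form of adaptive Gaussian composition [25]. To our knowledge, the pruning inequality and the resulting guarantees for the final panel are new.

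The results have limits. A correct within-panel sign does not establish causality or relevance given all measured features, and different random draws can return different panels. The factor $1/q$ is necessary when only an error bound is known, but we have not determined the best dependence on $q$ under Gaussian noise. We do not know whether Theorem 2 has a polynomial-time version, or whether the logarithmic dependence on conditioning in Theorem 3 can be removed. We report no experiments.

## Methods

### Notations

Let $x_1,\dots,x_p\in\mathbb R^n$ be the columns of $X$, and let the outcome $y$ have an arbitrary mean $\mu$. A *panel* is a set $M$ of indices whose columns are linearly independent. Its span is $H_M$, and $P_M$ is the orthogonal projection onto $H_M$. We write $\beta_{j\cdot M}(f)$ for the coefficient of $x_j$ in $P_Mf$.

The starting panel $M_0$ has size $d\ge1$, span $H$ and projection $P_0$. An empty starting panel is returned unchanged. Operators act on $H$ unless stated otherwise, and $C$ denotes absolute constants.

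### Backward elimination

For $j\in M$, let $u_{j,M}$ be the unit vector in the direction of $x_j-P_{M\setminus j}x_j$. Then $\beta_{j\cdot M}(f)$ has the sign of $\langle u_{j,M},f\rangle$, and $P_M-P_{M\setminus j}=u_{j,M}u_{j,M}^{\top}$.

Consider a *chain* $M_0\supset\dots\supset M_r$ with $M_i=M_{i-1}\setminus j_i$, and put $v_i=u_{j_i,M_{i-1}}$. Each $v_i$ lies in $H_{M_{i-1}}$ and is orthogonal to $H_{M_i}$. Hence

$$v_1,\dots,v_r\text{ are orthonormal},\qquad P_0-P_{M_r}=\sum_{i=1}^r v_iv_i^{\top}.\tag{1}$$

Let $(w_j)_{j\in M_0}$ be the basis of $H$ dual to $(x_j)_{j\in M_0}$, and put $w_{j,M}=P_Mw_j$. For $j\in M\subseteq M_0$, this vector is a positive multiple of $u_{j,M}$, and $\beta_{j\cdot M}(f)=\langle w_{j,M},f\rangle$. In particular, $\|w_{j,M}\|\ge1/\|x_j\|$. The variance inflation factor is $\mathrm{VIF}_j=\|w_j\|^2\|x_j\|^2$.

### Pruning framework

**Preliminaries.** Fix $m\in H$. Call $M\subseteq M_0$ *$\kappa$-admissible* if $\|m-P_Mm\|^2\le\kappa$ and $\langle u_{j,M},m\rangle\ne0$ for all $j\in M$. Such a panel is reported with the fit $P_Mm$ and the signs $s_j=\operatorname{sign}\beta_{j\cdot M}(m)$. Define

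$$G_M=\frac1{|M|\vee1}\sum_{j\in M}\frac{u_{j,M}u_{j,M}^{\top}}{\langle u_{j,M},m\rangle^2}.$$

For $Q\succeq0$ with $\operatorname{tr}Q=1$, let $\mathrm{Elim}(Q)$ be the panel obtained from $M_0$ by repeatedly deleting the first feature that satisfies

$$\langle u_{j,M},m\rangle^2\le\kappa\,\langle u_{j,M},Qu_{j,M}\rangle,\tag{2}$$

until no such feature remains.

**Algorithm 1.** Fix $\eta\in(0,1/2]$ and $B=\lceil\eta^{-3}d\log(2d)\rceil$. For $b=1,\dots,B$:

- Let $W_b$ be $\exp(\eta\sum_{c<b}F_c)$ divided by its trace.
- Set $Q_b=(1-\eta)W_b+\eta I/d$ and $M^{(b)}=\mathrm{Elim}(Q_b)$.
- Set $F_b=(\eta\kappa/d)\,G_{M^{(b)}}$.

Return one of $M^{(1)},\dots,M^{(B)}$ uniformly at random.

**Algorithm 2.** Assume $y\sim\mathcal N(\mu,\sigma^2I_n)$ and rescale so that $\sigma=1$. A *query* is a vector $a\in H$. Its *answer* is $\langle a,\mu\rangle+\xi$, where $\xi$ is standard normal and independent of the past. Lemma 3 produces such answers from the single observation $y$. Set

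$$N=\sum_{j\in M_0}\bigl(1+\lfloor\log_4\mathrm{VIF}_j\rfloor\bigr),\qquad K=6\log\frac{2ed}{\alpha},\qquad\lambda=2\sqrt{\log\frac{4N}{\alpha}}.$$

1. Query an orthonormal basis of $H$, scaled by $1/\sqrt3$, to obtain $z\sim\mathcal N(P_0\mu,3I)$. Set $M=M_0$, $b_j=\langle w_j,z\rangle$ and $h_j=\sqrt3\|w_j\|$.
2. If $|b_j|>\lambda h_j$ for all $j\in M$, return $M$ with the signs of the $b_j$. Otherwise take the first $j$ that fails, and put $v=u_{j,M}$, $a=2w_{j,M}/h_j$ and $\pi=\min(1,K\|a\|^2)$.
3. With probability $\pi$, *delete* $j$. Query $v/\sqrt3$, obtaining $Z$, and subtract $\sqrt3\langle w_l,v\rangle Z$ from every remaining $b_l$. Go to step 2.
4. Otherwise, *remeasure* $j$. Query $a$, obtaining $Z$, halve $h_j$, and then set $b_j=h_jZ$. Go to step 2.

If a remeasurement would make the sum of $aa^{\top}$ over all remeasurements exceed $1/3$ in operator norm, abort and return $M_0$ with arbitrary signs.

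**Link with FDP and FDR.** For a panel with signs $s\in\{\pm1\}^M$, define

$$\mathrm{FSP}(M,s;\mu)=\frac{\#\{j\in M:\ s_j\beta_{j\cdot M}(\mu)\le0\}}{|M|\vee1},\qquad\mathrm{FSR}=\mathbb E\,\mathrm{FSP}.$$

For an estimator, $M$ and $s$ are its support and signs. In a random design, population least squares coefficients on $M$ replace $\beta_{j\cdot M}(\mu)$.

Suppose that the uninformative features are centered and jointly independent of the informative features and the outcome. Their population coefficients then vanish in every panel, whatever their mutual correlations. In that case, the usual false discovery proportion (FDP) is at most the FSP.

**Theoretical guarantees.** Throughout, $q,\alpha,\delta\in(0,1)$.

**Theorem 1.** *For every panel $M_0$, every $m\in H$ and every $\kappa>0$, there is a random $\kappa$-admissible panel $M$, whose law depends only on the columns, $m$ and $\kappa$, such that*

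$$\mathbb E\,\mathrm{FSP}(M,s;\mu)\le\frac{\|P_0\mu-m\|^2}{\kappa}\qquad\text{for all }\mu\in\mathbb R^n.\tag{3}$$

*Algorithm 1 achieves this with the right side multiplied by $1+5\eta$.*

For the statistical consequences, put $c_q=(1+q^{-1/2})^2$. When $y\sim\mathcal N(\mu,\sigma^2I_n)$, take $\gamma\in(0,1)$ and an independent $\zeta\sim\mathcal N(0,\sigma^2I_n)$, and set

$$y^{(1)}=y+\sqrt{\gamma/(1-\gamma)}\,\zeta,\qquad y^{(2)}=y-\sqrt{(1-\gamma)/\gamma}\,\zeta.$$

These vectors are independent, with mean $\mu$ and noise variances $\sigma^2/(1-\gamma)$ and $\sigma^2/\gamma$.

**Corollary 1.** *The following statements hold for every design.*

*(a) Suppose $\mathbb E\|X\hat b-\mu\|^2\le R$ for a known $R>0$. Then $\hat b$ can be pruned to an estimator $\tilde b$, supported within the support of $\hat b$, with $\mathrm{FSR}\le q$ and $\mathbb E\|X\tilde b-\mu\|^2\le c_qR$.*

*(b) Suppose $y\sim\mathcal N(\mu,\sigma^2I_n)$ with $\sigma$ known, and select $M_0$ from $y^{(1)}$ in any way. There is an estimator $\tilde b$ supported within $M_0$ such that, for all $\mu$, $\mathrm{FSR}\le q$ and*

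$$\mathbb E\|X\tilde b-\mu\|^2\le\mathbb E\|\mu-P_0\mu\|^2+c_q\sigma^2\,\mathbb E|M_0|/\gamma.$$

*(c) In the same model, let $R_k=\inf_{\hat b}\sup_{\|\beta\|_0\le k}\mathbb E_{\mu=X\beta}\|X\hat b-X\beta\|^2$, over randomized estimators with at most $k$ nonzero entries. Let $R_{k,q}$ be the infimum over those whose support is a panel and whose FSR is at most $q$ for all $\mu$. Then $\sqrt{R_{k,q}}\le\sqrt{R_k}+\sigma\sqrt{c_qk}$.*

The next result allows the risk, and hence the geometry, to be unknown.

**Theorem 2.** *Let $m\in H$, $\rho>0$ and $\varepsilon\ge0$, with $\varepsilon(1+\lceil\log_2d\rceil)\le\sqrt q/4$. Let $\mathcal L$ be the class of differentiable convex functions $L:H\to\mathbb R$ such that $\|\nabla L(m)\|\le\rho$ and $\theta\mapsto\nabla L(\theta)-\theta$ is $\varepsilon$-Lipschitz on the closed ball of radius $4\rho/\sqrt q$ around $m$.*

*There is a random $(4\rho^2/q)$-admissible panel $M$, whose law does not depend on $L$, such that every $L\in\mathcal L$ has a unique minimizer $\theta_M$ on $H_M$ and*

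$$\mathbb E\,\mathrm{FSP}(M,s;\theta_M)\le q,\qquad L(P_Mm)-\min_HL\le7\rho^2/q\quad\text{always}.$$

**Corollary 2.** *Let $(\mathsf X,\mathsf Y)\in\mathbb R^{p+1}$ have a positive definite second-moment matrix. Suppose that every linear combination $V$ of its coordinates satisfies $\|V\|_{\psi_2}\le\tau\|V\|_{L^2}$, with $\tau$ known. Let $M_0$ have at most $k$ elements and be chosen independently of $n$ i.i.d. observations. Let $\sigma_0^2$ be the least mean squared error of a linear predictor on $M_0$, and put $D=\tau^4(k+\log(2/\delta))$.*

*If $n\ge CD\log^2(2k)/q$, there is an estimator $\tilde b$ supported within $M_0$ with $\mathrm{FSR}\le q+\delta$. With probability at least $1-\delta$, its mean squared error on a new observation is at most $(1+CD/(nq))\,\sigma_0^2$.*

Under Gaussian noise, false signs can be excluded altogether.

**Theorem 3.** *Let $y\sim\mathcal N(\mu,\sigma^2I_n)$ with $\sigma$ known, and fix a panel $M_0$. Algorithm 2 makes at most $N$ deletions and remeasurements in total. For every $\mu$,*

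$$\mathbb P(\mathrm{FSP}>0)\le\alpha,\qquad\mathbb E\|P_0\mu-P_M\mu\|^2\le192\,\sigma^2N\log^2(30N/\alpha).$$

Refitting by $P_My$ adds at most $\|P_0(y-\mu)\|^2$ to the squared error, and this quantity has mean $d\sigma^2$. The certified signs are those returned by the algorithm, which may differ from those of the refit. A panel selected from $y^{(1)}$ is handled by applying the theorem to $y^{(2)}$. The last two statements concern necessity and conditioning.

**Proposition 1.**

*(a) Let $q<1/2$ and $A>0$, and let the noise be $\mathcal N(0,\sigma^2I_n)$. For some design with two linearly independent unit columns, every estimator whose support has usual FDR at most $q$ for all $1$-sparse signals has risk at least $A$ at one of them.*

*(b) The right side of (3) cannot be multiplied by a constant smaller than one.*

*(c) For every $d$, there are a panel $M_0$ and $m\in H$ with $\|m\|^2=d$ such that every nonempty signed subpanel has $\mathrm{FSP}\ge1/2$ at some $\mu$ with $\|\mu-m\|^2\le4$.*

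In (c), a deterministic rule with FSP at most $q<1/2$ throughout this ball needs budget $d$. Theorem 1 needs only $4/q$.

**Proposition 2.** *Suppose that the columns have unit norm and $b$ has $d\ge1$ nonzero entries. Its support contains a panel whose span is within distance $\sigma$ of $Xb$ and for which $N\le d\log_2(2+4d\|b\|_1/\sigma)$.*

**Proofs.** The games below are semialgebraic in their inputs, so their solutions can be chosen measurably. We begin with three lemmas.

**Lemma 1.** *The panel $M=\mathrm{Elim}(Q)$ is $\kappa$-admissible and satisfies $\operatorname{tr}(QG_M)\le1/\kappa$.*

*Proof.* By (1) and (2),

$$\|m-P_Mm\|^2=\sum_i\langle v_i,m\rangle^2\le\kappa\sum_i\langle v_i,Qv_i\rangle\le\kappa\operatorname{tr}Q=\kappa.$$

Every retained feature violates (2). It therefore has $\langle u_{j,M},m\rangle\ne0$ and $\langle u_{j,M},Qu_{j,M}\rangle/\langle u_{j,M},m\rangle^2<1/\kappa$. Averaging over $j\in M$ proves the claim. ∎

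With the parameters of Theorem 2, call a family $(\theta_M,\Delta_M)_{M\subseteq M_0}$ of vectors in $H$ a *configuration* if, for all $M$ and $M'$,

$$\theta_M=P_M(m-\Delta_M),\qquad\|\Delta_M-\Delta_{M'}\|\le\varepsilon\|\theta_M-\theta_{M'}\|,\qquad\|\Delta_{M_0}\|\le\frac{\rho}{1-\varepsilon}.$$

**Lemma 2.** *For any configuration and any chain, put $\hat t_i=\langle v_i,m\rangle$ and $t_i=\langle v_i,\theta_{M_{i-1}}\rangle$. Then*

$$\|t-\hat t\|\le\frac{\sqrt q}{3}\|\hat t\|+\frac{4\rho}{3}.$$

*Proof.* Write $P_a,\theta_a,\Delta_a$ for the objects indexed by $M_a$, and put $\varepsilon'=\varepsilon/(1-\varepsilon)$. For $a<c$,

$$\theta_a-\theta_c=(P_a-P_c)(m-\Delta_a)+P_c(\Delta_c-\Delta_a).$$

The Lipschitz condition then gives

$$\|\Delta_a-\Delta_c\|\le\varepsilon'\|(P_a-P_c)(m-\Delta_a)\|.\tag{4}$$

To a partition of $[0,r]$ into intervals $[a,b]$ with integer endpoints, associate

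$$z=\sum_{[a,b]}(P_a-P_b)(m-\Delta_a).$$

Split every interval of length at least two at $c=\lfloor(a+b)/2\rfloor$. This changes $z$ by $\sum(P_c-P_b)(\Delta_a-\Delta_c)$. Projections belonging to nonoverlapping intervals have orthogonal ranges. By (4), the squared norm of the change is therefore at most

$$\varepsilon'^2\sum\|(P_a-P_c)(m-\Delta_a)\|^2\le\varepsilon'^2\|z\|^2.$$

Start with the single interval, for which $z_0=(P_0-P_r)(m-\Delta_0)$. After $\ell=\lceil\log_2d\rceil$ rounds, all intervals have length one and $z_\ell=\sum t_iv_i$. Thus $\|z_\ell-z_0\|\le((1+\varepsilon')^\ell-1)\|z_0\|$. Since $\|z_0-\sum\hat t_iv_i\|\le\|\Delta_0\|$, we obtain

$$\|t-\hat t\|\le\bigl((1-\varepsilon)^{-\ell}-1\bigr)\|\hat t\|+(1-\varepsilon)^{-\ell-1}\rho.$$

Finally, $(1-\varepsilon)^{-\ell-1}\le(1-\sqrt q/4)^{-1}\le1+\sqrt q/3\le4/3$. ∎

**Lemma 3.** *Let $y\sim\mathcal N(\mu,I_n)$. Suppose that a bounded number of queries $a_1,a_2,\ldots\in H$ are chosen adaptively, with $\sum a_ia_i^{\top}\preceq I$ always. Their answers can be generated from $y$ and independent noise, without knowledge of $\mu$.*

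*Proof.* We maintain a matrix $J$ determined by the past and a vector $g$ whose law given the past is $\mathcal N(JP_0\mu,J)$. Initially $J=I$ and $g=P_0y$.

The next query satisfies $aa^{\top}\preceq J$. Hence $a$ lies in the range of $J$ and $c=a^{\top}J^+a\le1$, where $J^+$ is the pseudoinverse. With a new standard normal variable $\xi'$, answer

$$Z=a^{\top}J^+g+\sqrt{1-c}\,\xi'.$$

Conditionally on the past, $Z\sim\mathcal N(\langle a,\mu\rangle,1)$ and $\operatorname{Cov}(g,Z)=a$. Consequently, $g-aZ$ is independent of $Z$ and has the required law with $J$ replaced by $J-aa^{\top}$. ∎

*Proof of Theorem 1.* If $s_j$ is false, then $|\langle u_{j,M},\mu-m\rangle|\ge|\langle u_{j,M},m\rangle|$. With $f=P_0\mu-m$, every admissible panel therefore satisfies

$$\mathrm{FSP}(M,s;\mu)\le\langle f,G_Mf\rangle.\tag{5}$$

Let $\nu$ range over distributions on the finitely many admissible panels, and let $Q$ range over positive semidefinite matrices of trace one. Both sets are compact and convex. The bilinear minimax theorem and Lemma 1 give

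$$\min_\nu\lambda_{\max}(\mathbb E_\nu G_M)=\min_\nu\max_Q\mathbb E_\nu\operatorname{tr}(QG_M)=\max_Q\min_M\operatorname{tr}(QG_M)\le\frac1\kappa.$$

Together with (5), this proves (3).

In Algorithm 1, each retained feature has $\langle u_{j,M},m\rangle^2>\kappa\eta/d$, so $0\preceq F_b\preceq I$. Lemma 1 gives $\operatorname{tr}(W_bF_b)\le\eta/(d(1-\eta))$. Put $T_b=\operatorname{tr}\exp(\eta\sum_{c\le b}F_c)$. The Golden–Thompson inequality and $e^{\eta F_b}\preceq I+(e^\eta-1)F_b$ yield

$$T_b\le T_{b-1}\bigl(1+(e^\eta-1)\operatorname{tr}(W_bF_b)\bigr).$$

Since $T_0=d$ and $\eta\lambda_{\max}(\sum_bF_b)\le\log T_B$,

$$\kappa\,\lambda_{\max}\Bigl(\frac1B\sum_bG_{M^{(b)}}\Bigr)\le\frac{d\log d}{\eta^2B}+\frac{e^\eta-1}{\eta(1-\eta)}\le\eta+\frac{1+\eta}{1-\eta}\le1+5\eta.$$

Apply (5) again. ∎

*Proof of Corollary 1.* For (a), let $M_0$ be a basis among the columns used by $\hat b$. Apply Theorem 1 conditionally on the data, with $m=X\hat b$ and $\kappa=R/q$, and let $\tilde b$ be the coefficients of $P_Mm$. Taking expectations in (3) bounds the FSR. The risk bound follows from $\|P_Mm-\mu\|\le\|m-\mu\|+\sqrt\kappa$ and Minkowski's inequality.

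For (b), condition on $M_0$ and take $m=P_0y^{(2)}$. Its risk for estimating $P_0\mu$ is $\sigma^2|M_0|/\gamma$. Apply (a) with mean $P_0\mu$, and add the orthogonal error $\|\mu-P_0\mu\|^2$.

For (c), the class of sparse signals is invariant under scaling, so the minimax risk based on $y^{(1)}$ is $R_k/(1-\gamma)$. Take $M_0$ from an estimator whose risk is arbitrarily close to this value. Part (b) gives

$$R_{k,q}\le\frac{R_k}{1-\gamma}+\frac{c_q\sigma^2k}{\gamma}.$$

The infimum over $\gamma$ is $(\sqrt{R_k}+\sigma\sqrt{c_qk})^2$. ∎

*Proof of Theorem 2.* Consider the game in which one player chooses a $(4\rho^2/q)$-admissible panel, the other chooses a configuration, and the loss is $\mathrm{FSP}(M,s;\theta_M)$. Only finitely many loss vectors occur, so the game is finite.

Fix a finitely supported distribution $\nu$ on configurations. Starting from $M_0$, delete a feature whenever

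$$\nu\bigl\{\langle u_{j,M},m\rangle\langle u_{j,M},\theta_M\rangle\le0\bigr\}>q.$$

The resulting chain is nonrandom, and each deletion satisfies $q\hat t_i^2\le\mathbb E_\nu(t_i-\hat t_i)^2$. Summing and using Lemma 2 gives

$$\sqrt q\,\|\hat t\|\le\frac{\sqrt q}{3}\|\hat t\|+\frac{4\rho}{3}.$$

Thus $\|m-P_Mm\|=\|\hat t\|\le2\rho/\sqrt q$. No retained feature has $\langle u_{j,M},m\rangle=0$, so the final panel is admissible. Its expected loss under $\nu$ is at most $q$. By the minimax theorem, some random admissible panel has expected loss at most $q$ against every configuration.

It remains to obtain a configuration from $L\in\mathcal L$. Put $\Delta(\theta)=\nabla L(\theta)-\theta+m$ on the ball. Extend $\Delta$ to $H$ by composing it with the nearest-point projection onto the ball. The extension is $\varepsilon$-Lipschitz, so $\theta\mapsto P_M(m-\Delta(\theta))$ has a unique fixed point $\theta_M$. This point satisfies

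$$(1-\varepsilon)\|\theta_M-m\|\le\|m-P_Mm\|+\rho.\tag{6}$$

Set $\Delta_M=\Delta(\theta_M)$. Since $\Delta_{M_0}=m-\theta_{M_0}$, inequality (6) shows that this is a configuration.

For admissible $M$, and for $M=M_0$, inequality (6) and $\varepsilon\le1/4$ place $\theta_M$ in the interior of the ball. There the fixed-point equation reads $P_M\nabla L(\theta_M)=0$. Because $L$ is convex, and strongly convex on the ball, $\theta_M$ is its unique minimizer on $H_M$. Finally,

$$L(P_Mm)-L(\theta_{M_0})\le\frac{1+\varepsilon}{2}\|P_Mm-\theta_{M_0}\|^2\le\frac58\Bigl(\frac{2\rho}{\sqrt q}+\frac{4\rho}{3}\Bigr)^2\le\frac{7\rho^2}{q}.\qquad∎$$

*Proof of Corollary 2.* Condition on $M_0$ and restrict $\mathsf X$ to it. Let $\Sigma$ and $b^*$ be the population second-moment matrix and least squares coefficients. Let $\hat\Sigma$, $\hat b$ and $\hat\sigma^2$ be the sample versions of $\Sigma$, $b^*$ and $\sigma_0^2$. Return the empty panel if $\hat\Sigma$ is singular or $\hat\sigma=0$.

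Put $\omega=\mathsf Y-\mathsf X^{\top}b^*$. The vector $(\Sigma^{-1/2}\mathsf X,\omega/\sigma_0)$ is isotropic, with sub-Gaussian norm at most $\tau$. By [26, Theorem 4.6.1], with probability at least $1-\delta$ its sample second-moment matrix is within $\varepsilon_0=C\sqrt{D/n}$ of the identity in operator norm. The assumption on $n$ makes $\varepsilon=2\varepsilon_0$ satisfy the condition of Theorem 2. In particular, $\varepsilon_0\le1/8$.

Apply that theorem to the columns of $\hat\Sigma^{1/2}$, with

$$m=\hat\Sigma^{1/2}\hat b,\qquad\rho=2\varepsilon_0\hat\sigma,\qquad L(\theta)=\tfrac12\mathbb E\bigl(\mathsf Y-\mathsf X^{\top}\hat\Sigma^{-1/2}\theta\bigr)^2,$$

where the expectation is over a new observation. On the event above, the Hessian $A=\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}$ satisfies $\|A-I\|\le2\varepsilon_0$, and $|\hat\sigma^2/\sigma_0^2-1|\le\varepsilon_0$. Moreover,

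$$\|\nabla L(m)\|=\Bigl\|A\hat\Sigma^{-1/2}\frac1n\sum_i\mathsf X_i\omega_i\Bigr\|\le(1-\varepsilon_0)^{-3/2}\varepsilon_0\sigma_0\le\rho.$$

Hence $L\in\mathcal L$. The conditional FSR is at most $q$, and the excess mean squared error is at most $14\rho^2/q\le63\varepsilon_0^2\sigma_0^2/q$. The complementary event adds at most $\delta$ to the FSR. ∎

*Proof of Theorem 3.* The initial queries use information $I/3$. By (1), the deletion queries use at most $I/3$, and the abort rule limits remeasurements to $I/3$. Lemma 3 therefore applies. We analyze the ideal run, in which every query is answered and there is no abort. The actual run can be coupled to it until an abort, which has zero loss.

*Number of steps.* Call the period during which $j\in M$ and $h_j=h:=2^{-\ell}\sqrt3\|w_j\|$ the *stage* $(j,\ell)$. If this stage begins at the panel $M$, then

$$3\|w_{j,M}\|^2\le h^2.\tag{7}$$

For $\ell=0$ this is an equality. For $\ell\ge1$, remeasurement requires $\pi<1$, so $K\|w_{j,M}\|^2<h^2$, and $K\ge3$. Combining (7) with $\|w_{j,M}\|\ge1/\|x_j\|$ gives $4^\ell\le\mathrm{VIF}_j$. There are thus at most $N$ possible stages, and each deletion or remeasurement ends one.

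*Accuracy within a stage.* At the start of the stage, the error $b_j-\beta_{j\cdot M}(\mu)$ is centered Gaussian with variance $h^2$. Deleting another feature, with direction $v$, decreases the target by $\langle w_j,v\rangle\langle v,\mu\rangle$. The update in step 3 therefore changes the error by $-\sqrt3\langle w_j,v\rangle\xi$, where the coefficient is fixed before $\xi$ is drawn.

These directions are orthonormal and lie in the span of the panel at the start of the stage. By (7), the error is a martingale with conditionally Gaussian increments whose variances sum to at most $2h^2$. Let $E_{j,\ell}$ be its largest absolute value divided by $h$, or zero if the stage never occurs. The exponential and $L^2$ maximal inequalities give

$$\mathbb P(E_{j,\ell}\ge\lambda)\le2e^{-\lambda^2/4}=\frac{\alpha}{2N},\qquad\mathbb E E_{j,\ell}^2\le8.\tag{8}$$

By a union bound and the stopping rule, the ideal run reports a false sign with probability at most $\alpha/2$.

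*Probability of an abort.* At the $i$th deletion or remeasurement, let $v_i$ and $\pi_i$ be as in step 2, and let $\chi_i$ indicate deletion. Consider the running sums

$$A=\sum_i\pi_iv_iv_i^{\top},\qquad S=\sum_i\chi_iv_iv_i^{\top}.$$

By (1), $S\preceq I$. For a fixed symmetric matrix $U$ and a random symmetric matrix $V$, one has $\mathbb E\operatorname{tr}e^{U+V}\le\operatorname{tr}\exp(U+\log\mathbb Ee^V)$ [24, Corollary 3.3]. Conditionally on the past,

$$\log\mathbb E\,e^{-\chi_iv_iv_i^{\top}}=\log\bigl(1-(1-e^{-1})\pi_i\bigr)\,v_iv_i^{\top}\preceq-\tfrac12\pi_iv_iv_i^{\top}.$$

By monotonicity of the trace exponential, $\operatorname{tr}\exp(A/2-S)$ is a nonnegative supermartingale starting at $d$. If $\|A\|>K/3$, it exceeds $e^{K/6-1}=2d/\alpha$. Ville's inequality bounds the probability that this ever happens by $\alpha/2$.

Each remeasurement has $aa^{\top}=\pi_iv_iv_i^{\top}/K$, so an abort requires $\|A\|>K/3$. This proves the first claim.

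*Loss.* By (1), the expected loss of the ideal run is $\mathbb E\sum_i\pi_i\langle v_i,\mu\rangle^2$. At the step that ends stage $(j,\ell)$, we have $|b_j|\le\lambda h$. Hence

$$\pi_i\langle v_i,\mu\rangle^2\le K\langle a,\mu\rangle^2=\frac{4K\beta_{j\cdot M}(\mu)^2}{h^2}\le8K(\lambda^2+E_{j,\ell}^2).$$

Summing over stages and using (8) bounds the expected loss by $8KN(\lambda^2+8)\le192N\log^2(30N/\alpha)$. ∎

*Proof of Proposition 1.* (a) Put $\mu_i=cx_i$ for $i=1,2$, with $c^2=2A/(1-2q)$. Choose the columns so close that the two laws of $y$ are within total variation distance $(1-2q)/2$. For a nonempty selection, the FDPs under the two signals sum to one. Under $\mu_1$, the selection is therefore nonempty with probability at most $2q+(1-2q)/2$. An empty selection has squared error $c^2$, so the risk is at least $A$.

(b) Take orthonormal columns, $m=\sum_{j\le d}x_j$ and $\kappa<d$. Every admissible panel is nonempty, so its FSPs at the $d$ means $m-x_j$ sum to at least one. Any random admissible panel thus has expected FSP at least $1/d$ at some mean with $\|\mu-m\|=1$. Let $\kappa\uparrow d$.

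(c) Take $x_j=(1,\eta j,\dots,(\eta j)^{d-1})$ and $m=(1,\dots,1)$. Let $f_1,\dots,f_d$ be the coordinate vectors. The span of any $r$ columns is also spanned by their divided differences of orders $0,\dots,r-1$, which tend to $f_1,\dots,f_r$ as $\eta\to0$. Therefore $u_{j,M}u_{j,M}^{\top}\to f_rf_r^{\top}$ whenever $|M|=r$. For small $\eta$, every coefficient in such a panel has opposite signs under $m$ and $m-2f_r$. At least half of any reported signs are false under one of these means. ∎

*Proof of Proposition 2.* Fix $\eta=\sigma/(2d\|b\|_1)$ using the initial $b$. Suppose that some $g$ supported within the current support has $\|g\|_1=1$ and $\|Xg\|\le\eta$. Choose its sign so that $\sum_j\operatorname{sign}(b_j)g_j\le0$, and move along $b+tg$, $t\ge0$, until a coordinate first vanishes.

The $\ell_1$ norm does not increase. The shrinking coordinates carry at least half of $\|g\|_1$, so $t\le2\|b\|_1$ and the fit moves by at most $\sigma/d$. After at most $d$ such moves, no such $g$ remains. Every remaining column is then at distance more than $\eta$ from the span of the others. Thus $\mathrm{VIF}_j\le\eta^{-2}$, which gives the bound on $N$. ∎

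### Comparison of algorithmic complexity

We count arithmetic operations after an $O(nd^2)$ reduction to $H$, charging $O(d^3)$ for a spectral decomposition. The cost of selecting $M_0$ is separate.

- Algorithm 1 uses $O(\eta^{-3}d^4\log(2d))$ operations.
- Algorithm 2 uses $O(Nd^3)$ operations.
- The rule in Theorem 2 solves a finite game with up to $2^d$ panels.

None of these costs depends on $p$.
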